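# Estimating the Sobol' index of every integer combination of the inputs from two samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicated Latin hypercubes give the $d$ first-order Sobol' indices of a model from two samples, without smoothness assumptions. Parameters, however, often act through sums and differences or, on a logarithmic scale, through products and ratios, and there are exponentially many such combinations. We show that replication extends to all of them when the levels form a random arithmetic progression. For a measurable model bounded by one, with independent uniform inputs $X$, two samples of size $n$ estimate the variance explained by $a\cdot X$ with mean absolute error at most $25\|a\|_1/\sqrt n$. This holds in every dimension and for every integer vector $a$, and the design does not depend on $a$. We also treat dependent inputs under a density condition and, at a slower rate, several combinations taken jointly. For uniform inputs, one design estimates the explained variances of all combinations with bounded integer coefficients simultaneously, within $\varepsilon$, from $O(d\varepsilon^{-2}+d^{7/4}\varepsilon^{-3/2}\sqrt{\log(d/\varepsilon)})$ runs. For large $d$ and $\varepsilon\log(d/\varepsilon)\le d^{-3/2}$ this is optimal up to a constant, even among sequential designs. In contrast, after almost any perturbation of the coefficients, however small, exponentially many runs are necessary.

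## 1 Introduction and notation

Sobol' indices measure the share of the variance of a model output that is explained by some of its inputs. Spectral and regression methods estimate them cheaply, but their accuracy rests on the regularity of the model. The pick-freeze method of Sobol' (1993) needs no regularity, but spends one sample on each index. Replication, which goes back to McKay (1995) and Mara and Joseph (2008), avoids this expense. Tissot and Prieur (2012) developed its theory for two Latin hypercubes that share their levels, from which all first-order indices are obtained. They were motivated by the calibration of a marine ecosystem simulator.

The laws in such a simulator are built from products, ratios and differences. For calibration, one therefore wants to know which *combinations* of parameters govern the output. The same question arises when dimensionless groups are ranked by their predictive power (Yuan and Lozano-Durán, 2025). Even with exponents in $\{-1,0,1\}$ there are $(3^d-1)/2$ candidates, so one pick-freeze sample for each is out of reach. We ask whether one design can serve them all, still without regularity assumptions.

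Let $X$ be a random vector in $\mathbb R^d$ with known law, uniform on $[0,1]^d$ unless stated otherwise. Let $f$ be measurable, and let $Y=f(X)$ have mean $\mu$ and variance $\sigma^2$. For a real $k\times d$ matrix $A$, put
$$
m_A(y)=\mathbb E[Y\mid AX=y],\qquad T_A=\mathbb E\big[m_A(AX)^2\big],\qquad \tau_A^2=T_A-\mu^2,\qquad S_A=\frac{\tau_A^2}{\sigma^2}.
$$
Thus $\sigma^2-\tau_A^2$ is the least mean squared error of a function of $AX$ as a predictor of $Y$. If the rows of $A$ are coordinate vectors, $S_A$ is a usual closed Sobol' index. For $k=1$ we write $a$ in place of $A$. If $X$ is proportional to the vector of logarithms of positive parameters $P_1,\dots,P_d$, then $S_a$ is the index of the monomial $\prod_iP_i^{a_i}$.

Our results concern $\tau_A^2$; the normalization is discussed in Remark 2. For uniform inputs and $|f|\le1$, they are as follows.

* Two samples estimate $\tau_a^2$ at rate $\|a\|_1/\sqrt n$ for every integer vector $a$ (Corollary 1). This follows from a bound that also covers integer matrices, and dependent inputs whose fractional part has a bounded density (Theorem 1).
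* For fixed $H$, all $\tau_a^2$ with $a\in\{-H,\dots,H\}^d$ can be estimated simultaneously at polynomial cost. For large $d$ and $\varepsilon\log(d/\varepsilon)\le d^{-3/2}$, the minimax cost of accuracy $\varepsilon$ is of exact order $d/\varepsilon^2$ (Theorems 2 and 3).
* For $d\ge2$ and almost every family of $M$ real vectors, at least $M/(3d)$ runs are needed, even for constant accuracy (Theorem 3).

Cost always means the number of model runs. We write $\lfloor x\rfloor$ and $\{x\}$ for coordinatewise integer and fractional parts, and identify $[0,1)^d$ with the torus.

Section 2 reviews existing estimators. Section 3 introduces the design and bounds its error. Section 4 treats simultaneous estimation, Section 5 gives the lower bounds, and Section 6 concludes. Technical lemmas are proved in the appendices.

## 2 Review of existing estimators

### 2.1 Notation

A *procedure* evaluates $f$ at no more than $N$ points, possibly random, and returns estimates. It is *sequential* if the points may depend on earlier outputs, and it has a *fixed design* otherwise. When several indices are required, they share the same runs. A *sign model* is a measurable function with values in $\{-1,1\}$. A procedure is *reliable for $a$* if, for every sign model, it estimates $\tau_a^2$ within $1/3$ with probability at least $2/3$.

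### 2.2 Statistical properties of the estimators

Given-data estimators can be applied to the pairs $(AX,Y)$ for any $A$; see Doksum and Samarov (1995), Gamboa et al. (2022), Da Veiga et al. (2023) and Dette and Han (2026). Their root-$n$ guarantees require regularity of $m_A$, or a sufficiently accurate preliminary estimate of it. Active subspaces (Constantine, 2015) require gradients. The query algorithms of Diakonikolas et al. (2023) accept arbitrary models of Gaussian inputs, but compete with link functions of bounded variation or surface area.

Pick-freeze estimators (Janon et al., 2014) and replicated designs (Tissot and Prieur, 2012; Gilquin et al., 2019) rely instead on exact coincidences between points. Coincidences between coordinates do not suffice for even one sum.

**Proposition 1.** *Let $d\ge2$. Consider a fixed design in which, almost surely, any two points with the same value of $x_1+x_2$ have the same value of $(x_1,x_2)$. Whatever its size, no procedure based on it is reliable for $a=e_1+e_2$.*

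*Proof.* Apply Lemma 5 to the matrix $B$ with rows $e_1,e_2$. ∎

The hypothesis holds for independent samples and for the usual coordinatewise pick-freeze designs. It also holds for the replicated Latin hypercubes and orthogonal arrays of Tissot and Prieur, whose levels are jittered independently.

## 3 Monte Carlo estimators and replicated arithmetic sampling

### 3.1 Notation and definitions

In Sections 3.1 and 3.2, the law $P$ of $X$ is only assumed to satisfy
$$
\{X\}\text{ has a density }\rho\le K\text{ on }[0,1)^d. \tag{1}
$$
Necessarily $K\ge1$, and $X$ has a density. For uniform inputs, $\rho=K=1$.

**Definition 1.** Let $n\ge1$ be an integer and let $L\ge1$. Draw independently $U$ uniform on $[0,1)^d$, $t$ uniform on $[0,1)$, and $Z_1,\dots,Z_n,Z_1',\dots,Z_n'$ in $\mathbb Z^d$ with
$$
\mathbb P(Z_j=z)=\mathbb P(Z'_j=z)=\tanh^d\!\big(1/(2L)\big)\,e^{-\|z\|_1/L}.
$$
Given these variables, draw the points $X_j$ and $X_j'$ independently from $P$ conditioned on
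$$
\{X_j\}=\{U+tZ_j\},\qquad \{X_j'\}=\{U+tZ_j'\}.
$$
Where $\rho$ vanishes, take the fractional part itself. We call $(X_j)$ and $(X_j')$ two *replicated arithmetic samples*, and denote the design by $\mathcal{RA}(n,L)$.

For uniform inputs, simply $X_j=\{U+tZ_j\}$. In each coordinate, both samples take their levels from one progression, and all $d$ progressions have the same step.

Random shifts are classical in integration (Cranley and Patterson, 1976). Random progressions are used for pairwise independent sampling (Chor and Goldreich, 1989) and to separate frequencies in sparse Fourier algorithms (Gilbert et al., 2002). We use the same orthogonality, conditionally on a linear constraint.

An integer matrix $A$ is *primitive* if $A\mathbb Z^d=\mathbb Z^k$. For $k=1$, this means that its entries are coprime. Every nonzero integer matrix has the same row space, and hence the same index, as a primitive one. Fix a primitive $A$ with rows $a_1,\dots,a_k$.

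Let $\gamma\ge1$ be the least integer such that $\ker A$ is spanned over $\mathbb R$ by integer vectors of $\ell^1$ norm at most $\gamma$. For $k=1$, the vectors $a_je_i-a_ie_j$ give $\gamma\le\min(\|a\|_1,2\|a\|_\infty)$. In general, Cramer's rule gives $\gamma\le(k+1)!H^k$ when the entries are bounded by $H$.

Let $p$ be the density of $AX$, and put
$$
\delta=\frac\gamma L,\qquad D=\{y:p(y)\ge\delta\},\qquad V=\int_{\mathbb R^k}\min\big(1,p(y)/\delta\big)\,dy .
$$
The effective volume $V$ is at most the volume of the support of $AX$, and
$$
\operatorname{vol}(D)\le V,\qquad \mathbb P(AX\notin D)\le\delta V. \tag{2}
$$

Let $\pi$ be the law of $AZ_1$, and put
$$
\mathcal B=\{s\in\mathbb Z^k:|s_r|\le2\sqrt k\,L\|a_r\|_2\text{ for all }r\},\qquad \omega=\frac{\mathbf 1_{\mathcal B}}{\pi(\mathcal B)},\qquad J=|\mathcal B|.
$$
The coordinates of $Z_1$ are independent and centered, with variance at most $2L^2$. Chebyshev's inequality gives $\pi(\mathcal B)\ge1/2$. Hence
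$$
0\le\omega\le2,\qquad \sum_s\pi(s)\omega(s)=1,\qquad J\le\prod_{r=1}^k\big(5\sqrt k\,L\|a_r\|_2\big). \tag{3}
$$

With $Y_j=\rho(\{X_j\})f(X_j)$, and $Y_l'$ defined in the same way, the estimator is
$$
\widehat T_A=\frac1{n^2}\sum_{j,l=1}^n Y_jY_l'\;\frac{\omega(AZ_j)\,\mathbf 1\{AZ_j=AZ_l'\}}{\pi(AZ_j)}\;\frac{\mathbf 1\{AX_j=AX_l'\in D\}}{p(AX_j)}. \tag{4}
$$
Terms with a zero indicator are zero. The contributing pairs are found by sorting the integer labels $(AZ_j,\lfloor AX_j\rfloor)$. The weights do not depend on $f$.

### 3.2 Statistical properties of the estimators

**Theorem 1.** *Assume (1), let $A$ be primitive, and suppose that $\mathbb E[Y^4\mid AX]\le1$ almost surely, as is the case for every $A$ if $|f|\le1$. Under $\mathcal{RA}(n,L)$,*
$$
\mathbb E|\widehat T_A-T_A|\le4K^{3/2}\left(\sqrt{\frac{T_A}L}+\sqrt{\frac{T_A}n}+\frac{\sqrt{JV}}n+\frac{\gamma V}L\right).
$$

*Proof.* We drop the subscript $A$. The proof has three parts.

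*First part: reduction to the torus.* Given $Z_1$, the point $\{U+tZ_1\}$ is uniform. Hence $X_1$ is independent of $Z_1$, and its law $Q$ satisfies $dP=\rho(\{x\})\,dQ$. Under $Q$, the vector $\{AX\}$ is uniform on $[0,1)^k$.

Let $(e_c)$ be the canonical basis of $\ell^2(\mathbb Z^k)$, and define
$$
G(x)=\rho(\{x\})f(x)\frac{\mathbf 1_D(Ax)}{\sqrt{p(Ax)}}\;e_{\lfloor Ax\rfloor}.
$$
If $AZ_j=AZ_l'$, then $AX_j$ and $AX_l'$ have the same fractional part. Therefore $\widehat T=n^{-2}\sum_{j,l}h_{jl}$, where
$$
h_{jl}=\frac{\omega(AZ_j)}{\pi(AZ_j)}\,\mathbf 1\{AZ_j=AZ_l'\}\,\langle G(X_j),G(X_l')\rangle .
$$

Put $M(u)=\mathbb E_Q[G(X)\mid\{AX\}=u]$. Integrating against a function of $u$ shows that its coordinates are
$$
M(u)_c=(\mathbf 1_D\,m\sqrt p\,)(u+c).
$$
Consequently $\int\|M\|^2=\int_Dm^2p=:T_D$. Since $|m|\le1$, (2) gives $0\le T-T_D\le\delta V$.

The density $\sum_cp(u+c)$ of $\{AX\}$ under $P$ is at most $K$, so $\|M\|^2\le K$. Also,
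$$
\langle M(\{Ax\}),G(x)\rangle=\rho(\{x\})f(x)\,(\mathbf 1_Dm)(Ax).
$$
Writing $M$ for $M(\{AX\})$ and using $\mathbb E[Y^2\mid AX]\le1$, we obtain
$$
\mathbb E_Q\|G\|^2\le KV,\qquad \mathbb E_Q\langle M,G\rangle^2\le KT,\qquad \mathbb E_Q\|M\|^4\le KT. \tag{5}
$$

*Second part: the conditional mean.* Let $\mathcal F=\sigma(U,t)$. For $s\in\mathbb Z^k$, write
$$
\Gamma_s=\mathbb E[G(X_1)\mid\mathcal F,AZ_1=s]=M_s+R_s,\qquad M_s=M(\{AU+ts\}).
$$
Put $b=\sum_s\pi(s)\omega(s)\|R_s\|^2$. Lemma 2(i) and (5) give $\mathbb Eb\le K\delta V/2$.

Given $\mathcal F$, the $2n$ pairs $(Z_j,X_j)$, $(Z_l',X_l')$ are independent and identically distributed. Since $\|\Gamma_s\|^2=2\langle M_s,\Gamma_s\rangle-\|M_s\|^2+\|R_s\|^2$,
$$
\Theta:=\mathbb E[\widehat T\mid\mathcal F]=\sum_s\pi(s)\omega(s)\|\Gamma_s\|^2=\mathbb E[\omega(AZ_1)\psi(X_1)\mid\mathcal F]+b,
$$
where $\psi=2\langle M,G\rangle-\|M\|^2$. We have $\mathbb E_Q\psi=T_D$, and $\mathbb E_Q\psi^2\le9KT$ by (5). Lemma 2(ii) yields
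$$
\mathbb E|\Theta-T|\le3\sqrt{KT/L}+K\delta V/2+\delta V. \tag{6}
$$

*Third part: the conditional variance.* Let $G^{(2)}$ be the coordinatewise square of $G$, and let $\Sigma_s=\mathbb E[G^{(2)}(X_1)\mid\mathcal F,AZ_1=s]$. Because $G$ has at most one nonzero coordinate,
$$
\mathbb E[h_{11}^2\mid\mathcal F]=\sum_s\omega(s)^2\|\Sigma_s\|^2=:n^2\Delta^2,
$$
and
$$
\mathbb E[\langle G(X_1),R_s\rangle^2\mid\mathcal F,AZ_1=s]\le\|\Sigma_s\|\,\|R_s\|^2.
$$
In particular, $\omega(s)\|\Sigma_s\|\le n\Delta$ for every $s$.

The conditional mean of $h_{11}$ given $\mathcal F,Z_1,X_1$ is $\bar h=\omega(AZ_1)\langle G(X_1),\Gamma_{AZ_1}\rangle$. The variance formula for a two-sample U-statistic with a symmetric kernel gives
$$
\begin{aligned}
\operatorname{Var}(\widehat T\mid\mathcal F)&\le\frac2n\,\mathbb E[\bar h^2\mid\mathcal F]+\Delta^2\\
&\le\frac4n\,\mathbb E\big[\omega(AZ_1)^2\langle G(X_1),M(\{AX_1\})\rangle^2\,\big|\,\mathcal F\big]+4b\Delta+\Delta^2.
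\end{aligned}
$$
The last two terms sum to at most $(2b+\Delta)^2$. Since $X_1$ and $Z_1$ are independent, (3) and (5) give
$$
\mathbb E|\widehat T-\Theta|\le\sqrt{8KT/n}+K\delta V+(\mathbb E\Delta^2)^{1/2}. \tag{7}
$$

It remains to bound $\Delta$. The coordinate $c$ of $\mathbb E_Q[G^{(2)}\mid\{AX\}=u]$ equals
$$
\mathbf 1_D(u+c)\,\mathbb E_P[\rho(\{X\})Y^2\mid AX=u+c]\le K\mathbf 1_D(u+c).
$$
So this conditional mean has squared $L^2$ norm at most $K^2V$. Moreover,
$$
\mathbb E_Q\|G^{(2)}\|^2\le K^3\int_D\frac{dy}{p(y)}\le\frac{K^3V}\delta .
$$
Lemma 2(i), applied to $G^{(2)}$, gives $\mathbb E\|\Sigma_s\|^2\le2K^2V+K^3V\le3K^3V$. Hence $\mathbb E\Delta^2\le12K^3JV/n^2$. Adding (6) and (7) proves the theorem. ∎

### 3.3 Estimating the index of any integer combination using only two samples

Let $\hat\mu$ be $n^{-1}\sum_jY_j$ truncated to $[-1,1]$, and let $\hat\tau_A^2$ be $\widehat T_A-\hat\mu^2$ truncated to $[0,1]$. Lemma 2(ii) with constant weight, together with conditional independence, gives
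$$
\mathbb E(\hat\mu-\mu)^2\le K(1/L+1/n). \tag{8}
$$

**Corollary 1.** *Let $X$ be uniform on $[0,1]^d$, and let $f$ be measurable with $|f|\le1$.*

*(i) Under $\mathcal{RA}(n,n)$, for every primitive $a\in\mathbb Z^d$,*
$$
\mathbb E|\hat\tau_a^2-\tau_a^2|\le\frac{25\,\|a\|_1}{\sqrt n}.
$$

*(ii) Under $\mathcal{RA}(n,n^{2/(k+1)})$, for every primitive $k\times d$ matrix $A$ with entries bounded by $H$,*
$$
\mathbb E|\hat\tau_A^2-\tau_A^2|\le C_{k,H}\,d^k\,n^{-1/(k+1)}.
$$

*(iii) For $0<\varepsilon<1$, a fixed design of at most $C_{k,H}\,d^{k^2+k+1}\varepsilon^{-(k+1)}$ runs estimates all the quantities in (ii) simultaneously within $\varepsilon$, with probability at least $2/3$.*

*Proof.* (i) Put $x=\|a\|_1/\sqrt n$. We may assume $x\le1$. We have $V,\gamma\le\|a\|_1$ and $J\le5n\|a\|_1$. Theorem 1 and (8) bound the error by $4(2+\sqrt5+1)x+2\sqrt2\,x\le25x$.

(ii) Apply Theorem 1 and (8), using (3), $V\le(Hd)^k$ and $\gamma\le(k+1)!H^k$.

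(iii) We use the following consequence of the Markov and Hoeffding inequalities.

> **Median rule.** If an estimator has mean absolute error at most $e$, the median of $r$ independent copies has error greater than $4e$ with probability at most $\exp(-r/8)$.

Choose $n$ so that the bound in (ii) is at most $\varepsilon/4$. There are at most $(2H+1)^{kd}$ matrices, so $r=C_{k,H}d$ copies suffice. ∎

A nonprimitive vector is first divided by the greatest common divisor of its entries, which only improves (i). For combinations with boundedly many terms and bounded coefficients, the bound in (i) does not depend on $d$.

**Remark 1.** Multiplying $X$ by a scalar changes no index, and often ensures (1). If the inputs are independent and their densities have total variation at most $\beta$, each coordinate of $\{d\beta X\}$ has density at most $1+1/d$. So $K\le e$ after rescaling. This covers gamma variables and their logarithms. Condition (1) is also preserved when an independent vector is added to $X$. The wrapped standard normal density is at most $1+10^{-8}$, so every Gaussian vector with covariance at least the identity satisfies (1) with $K=\exp(10^{-8}d)$. The scale and the tails of $X$ enter Theorem 1 through $V$.

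**Remark 2.** In the setting of Corollary 1(i), applying (8) to $f$ and $f^2$ estimates $\sigma^2$ with error $O(n^{-1/2})$. If $\sigma>0$, the ratio of the two estimates, truncated to $[0,1]$, estimates $S_a$ with mean absolute error at most $C\|a\|_1/(\sigma^2\sqrt n)$.

## 4 Simultaneous estimation of all the combinations

### 4.1 Notation and definitions

From now on, $X$ is uniform on $[0,1]^d$ and $d\ge2$. Fix an integer $H\ge1$. Let $\mathcal A_H$ contain one vector from each pair $\pm a$ of primitive vectors with $\|a\|_\infty\le H$. In this section, constants depend only on $H$.

Given a width $\ell>0$, let $\bar m_a(a\cdot X)=\mathbb E[Y\mid\lfloor a\cdot X/\ell\rfloor]$. The *fine-scale variance* in direction $a$ is
$$
\theta_a=\mathbb E\big[(m_a-\bar m_a)^2(a\cdot X)\big].
$$
An independent sample can estimate the step function $\bar m_a$, while Lemma 3 shows that $\theta_a$ is large in only a few directions. We therefore apply (4) to residuals, for which the first two terms of Theorem 1 are small in all other directions.

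### 4.2 Statistical properties of the estimators

**Theorem 2.** *For $0<\varepsilon\le1/2$, there is a fixed design of*
$$
N\le C_H\left(\frac d{\varepsilon^2}+\frac{d^{7/4}\sqrt{\log(d/\varepsilon)}}{\varepsilon^{3/2}}\right)
$$
*runs, and there are estimators $\tilde\tau_a^2$, such that for uniform inputs and every measurable $f$ with $|f|\le1$,*
$$
\mathbb P\Big(\max_{a\in\mathcal A_H}|\tilde\tau_a^2-\tau_a^2|\le\varepsilon\Big)\ge\frac23.
$$
*In particular, $N\le2C_Hd/\varepsilon^2$ when $\varepsilon\log(d/\varepsilon)\le d^{-3/2}$.*

*Proof.* It suffices to obtain an error $C\varepsilon$ and then rescale $\varepsilon$. Put
$$
\nu=\min\big(d,\sqrt{d\log(d/\varepsilon)}\big),\qquad \eta=\frac1{\nu\sqrt d}+\nu\varepsilon,\qquad \ell=\frac{\eta^2}{64H},\qquad L_1=\frac\eta{\varepsilon^2},\qquad L_2=\frac{1+\eta}{\varepsilon^2}.
$$
Then $\sqrt d\le\nu\le d$ and $\eta\ge\max(\varepsilon,d^{-3/2})$. Also, $\nu/\varepsilon\le L_i\le2d/\varepsilon^2$ for $i=1,2$.

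By Hoeffding's inequality, $a\cdot X$ falls outside an interval of length $\|a\|_2\sqrt{2\log(2L_i)}$ with probability at most $1/L_i\le\delta$. So $V$ is at most this length plus one. Since also $V\le Hd$, we have $V\le C\nu$. Define
$$
n_i=\Big\lceil L_i+\varepsilon^{-1}\big(L_i\nu\sqrt d\,\big)^{1/2}\Big\rceil .
$$
For any model bounded by $2$ and any $a\in\mathcal A_H$, Theorem 1 gives, under $\mathcal{RA}(n_i,L_i)$,
$$
\mathbb E|\widehat T_a-T_a|\le C\big(\varepsilon+\sqrt{T_a/L_i}\,\big). \tag{9}
$$

The design has four independent parts:

1. an independent uniform sample of size $\lceil Cd/\varepsilon^2\rceil$;
2. a second such sample;
3. $\lceil Cd\rceil$ copies of $\mathcal{RA}(n_1,L_1)$;
4. $\lceil C\log d\rceil$ copies of $\mathcal{RA}(n_2,L_2)$.

Its size is as stated, because
$$
n_1\le C\big(\varepsilon^{-2}+\nu d^{1/4}\varepsilon^{-3/2}\big),\qquad n_2\le C\big(d^{3/4}\varepsilon^{-2}+\nu d^{1/4}\varepsilon^{-3/2}\big).
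$$
The constants are chosen so that each of the following four steps fails with probability at most $1/12$. Recall that $\log|\mathcal A_H|\le Cd$.

*Step 1.* On each interval $[i\ell,(i+1)\ell)$, let $\hat m_a$ be the mean of the outputs of the first sample for which $a\cdot X$ falls in that interval, or zero if there are none. At most $C(1+d/\eta^2)$ intervals are relevant. We have
$$
\frac d{\eta^3}\le\frac{d\cdot\nu\sqrt d}{(\nu\varepsilon)^2}\le\frac d{\varepsilon^2},\qquad \frac d\eta\le\frac d{\varepsilon^2}.
$$
Lemma 4 and a union bound therefore give $\|\hat m_a-\bar m_a\|^2\le\eta$ for all $a$. Here the norm is that of $L^2$ for the law of $a\cdot X$.

Condition on a first sample with this property. The residual model $f_a(x)=f(x)-\hat m_a(a\cdot x)$ is bounded by $2$, and its values on the rest of the design require no further runs. Let $\Lambda_a$ be the quantity $T_a$ for this model. By orthogonality,
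$$
\Lambda_a=\|m_a-\hat m_a\|^2\le\theta_a+\eta,\qquad T_a=\Lambda_a+\mathbb E\big[2Y\hat m_a(a\cdot X)-\hat m_a(a\cdot X)^2\big]. \tag{10}
$$
The second identity also underlies the one-step estimator of Doksum and Samarov (1995). Without smoothness its remainder $\Lambda_a$ is not negligible, and we estimate it.

*Step 2.* By Hoeffding's inequality and a union bound, the second sample estimates $\mu$ and all the expectations in (10) within $\varepsilon$.

*Step 3.* Apply (4) to $f_a$ on each copy of $\mathcal{RA}(n_1,L_1)$, and let $\widehat\Lambda_a^{(1)}$ be the median. By (9) and the median rule,
$$
|\widehat\Lambda_a^{(1)}-\Lambda_a|\le C_1\varepsilon\big(1+\sqrt{\Lambda_a/\eta}\,\big)\qquad\text{for all }a\in\mathcal A_H. \tag{11}
$$

*Step 4.* Define $\widehat\Lambda_a^{(2)}$ in the same way from the copies of $\mathcal{RA}(n_2,L_2)$. The set $\mathcal K=\{a:\theta_a>\eta\}$ is unknown but deterministic. By Lemma 3, it has at most $2/\eta\le2d^{3/2}$ elements. Since $\Lambda_a\le4$ and $L_2\ge\varepsilon^{-2}$, (9) and the median rule give
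$$
|\widehat\Lambda_a^{(2)}-\Lambda_a|\le C\varepsilon\qquad\text{for all }a\in\mathcal K. \tag{12}
$$

Finally, estimate $\Lambda_a$ by $\widehat\Lambda_a^{(1)}$ if $\widehat\Lambda_a^{(1)}\le(2+3C_1)\eta$, and by $\widehat\Lambda_a^{(2)}$ otherwise.

If $a\notin\mathcal K$, then $\Lambda_a\le2\eta$. By (11) and $\varepsilon\le\eta$, the first estimator is then selected. So the second is selected only when (12) applies.

Whenever the first is selected, (11) shows that $x=\Lambda_a/\eta$ satisfies $x\le2+3C_1+C_1(1+\sqrt x)$. Hence $x\le C$, and (11) bounds the error by $C\varepsilon$. Substituting in (10) and subtracting the squared estimate of $\mu$ completes the proof. ∎

On the event in Theorem 2, a maximizer of $\tilde\tau_a^2$ explains as much variance as the best combination in $\mathcal A_H$, up to $2\varepsilon$. No restriction is placed on the link function.

## 5 Lower bounds

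The next result shows that the term $d/\varepsilon^2$ is necessary, that the bound in Corollary 1(i) must grow polynomially with $\|a\|_1$, and that generic real coefficients cannot replace integers.

**Theorem 3.** *Let $X$ be uniform on $[0,1]^d$, with $d\ge2$.*

*(i) There are absolute constants $c,d_0,\varepsilon_0>0$ such that the following holds for $d\ge d_0$ and $\varepsilon\le\varepsilon_0$. Suppose that, for every sign model, a sequential procedure estimates all $\tau_a^2$, $a\in\{0,1\}^d\setminus\{0\}$, simultaneously within $\varepsilon$ with probability at least $2/3$. Then $N\ge cd/\varepsilon^2$.*

*(ii) A procedure with a fixed design that is reliable for every $a\in\{-1,1\}^d$ has $N\ge d^{1/4}/2$.*

*(iii) Suppose that the $Md$ entries of $a^1,\dots,a^M\in\mathbb R^d$ are algebraically independent over $\mathbb Q$, as holds for Lebesgue-almost every family. A sequential procedure that is reliable for each of these vectors has $N\ge M/(3d)$.*

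*Proof.* (i) Write $\mathbf 1=(1,\dots,1)$. For large $d$, random selection and Hoeffding's inequality give a set $\mathcal V\subset\{-1,1\}^d$ with $|\mathcal V|\ge e^{d/500}$ such that $|v\cdot\mathbf 1|\le d/10$ and $|v\cdot v'|\le d/10$ for distinct $v,v'\in\mathcal V$. Put
$$
\varphi_v(x)=\sin\frac{v\cdot(x-\mathbf 1/2)}{\sqrt d},\qquad g_v=\tfrac14\varphi_{\mathbf 1}+\alpha\varphi_v,\qquad \alpha=2800\,\varepsilon .
$$
Choose $\varepsilon_0$ so that $\alpha\le1/560$. All these functions have mean zero.

We first separate their indices. Fix $v\in\mathcal V$ and let $a=(\mathbf 1+v)/2$. Its support $I$ has at least $d/4$ elements. Let $\Pi$ denote conditional expectation given $a\cdot X$, and put $c_r=\mathbb E\cos\big(r(\xi-1/2)/\sqrt d\big)$ for $\xi$ uniform on $[0,1]$. Then
$$
\Pi\varphi_{\mathbf 1}=\beta\varphi_a,\qquad \beta=c_1^{\,d-|I|}\ge\frac{23}{24},\qquad 1-\frac1{6d}\le c_2\le1-\frac1{7d}.
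$$
For $v'\in\mathcal V$, let $n_\pm$ count the $i\in I$ with $v_i'=\pm1$. The product formula for sines gives
$$
\langle\Pi\varphi_{\mathbf 1},\varphi_{v'}\rangle=\tfrac12\beta^2\big(c_2^{\,n_-}-c_2^{\,n_+}\big).
$$
If $v'=v$, the bracket is at least $1-e^{-1/28}\ge1/30$. Otherwise $|n_+-n_-|=|a\cdot v'|\le d/10$, so the bracket is at most $1/60$. Since
$$
\tau_a^2(g_{v'})=\tfrac1{16}\|\Pi\varphi_{\mathbf 1}\|^2+\tfrac\alpha2\langle\Pi\varphi_{\mathbf 1},\varphi_{v'}\rangle+\alpha^2\|\Pi\varphi_{v'}\|^2,
$$
we obtain, for $v'\ne v$,
$$
\tau_a^2(g_v)-\tau_a^2(g_{v'})\ge\alpha/280-\alpha^2\ge5\varepsilon. \tag{13}
$$

Now divide the cube into cells of side $h$, with $1/h$ an integer. Let $F_v$ take independent signs on the cells, with mean equal to $g_v$ at the center of each cell. For any $a\ne0$, let $X,X'$ be conditionally independent copies given $a\cdot X$. The expected squared norm of the projection of $F_v-\mathbb EF_v$ on functions of $a\cdot X$ is at most the probability that $X$ and $X'$ share a cell. This tends to zero with $h$, because $d\ge2$. Also, $\mathbb EF_v\to g_v$ uniformly.

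So for small $h$, with probability at least $5/6$, all the relevant $\tau_a^2(F_v)$ are within $\varepsilon$ of $\tau_a^2(g_v)$. By (13), the procedure identifies $v$ with probability at least $1/2$.

Compare the law of its observations with the law obtained for $\alpha=0$. A newly visited cell contributes at most $\alpha^2/(1-1/16)\le2\alpha^2$ to the Kullback–Leibler divergence, and a revisited cell contributes nothing. Fano's inequality gives $2N\alpha^2+\log2\ge\frac12\log|\mathcal V|$, which proves (i).

(ii) Choose $a\in\{-1,1\}^d$ and $i\in\{1,\dots,d\}$ independently and uniformly. Apply Lemma 5 to the matrix $B$ with rows $a,e_i$. Suppose that two design points differ in $r\ge1$ coordinates. By the Littlewood–Offord inequality of Erdős (1945), they have the same value of $a\cdot x$ with probability at most $2^{-r}\binom r{\lfloor r/2\rfloor}\le r^{-1/2}$. They differ in coordinate $i$ with probability $r/d$. A union bound over pairs gives $1/3\le N^2/(2\sqrt d)$.

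(iii) Take any $N$ points. Suppose that $r$ of the vectors $a^j$ are each orthogonal to a nonzero difference of two of these points. Each such vector has an entry that is a rational function of its other entries and of the coordinates of the points. The field generated by all the entries and coordinates therefore has transcendence degree at most $Md-r+Nd$. This degree is at least $Md$, so $r\le Nd$.

Apply Lemma 5 with $B$ the identity. The oracle is then the same for every $j$, so $\mathbb Er\ge M/3$. Hence $Nd\ge M/3$. ∎

In particular, perturb the entries of the $2^d-1$ nonzero vectors of $\{0,1\}^d$ by independent continuous random variables, however small. The required number of runs rises almost surely from a polynomial in $d$ to at least $(2^d-1)/(3d)$. A related rigidity of generic directions appears in discrete tomography (Matoušek et al., 2008).

## 6 Conclusion

For bounded models with uniform inputs, giving the levels of a replicated design a common random step extends its use from the coordinates to every integer combination of them. No smoothness is needed. In high dimension and at fine accuracy, all combinations with bounded coefficients cost order $d/\varepsilon^2$ runs, which is optimal.

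Several questions remain. At fixed small accuracy, our bounds leave a gap between $d$ and $d^{7/4}\sqrt{\log d}$. We have not determined the best dependence on $a$ in Corollary 1(i), or the best rate for $k\ge2$. Maximizing the estimates over all combinations may still take exponential computing time. The method has not been tested numerically.

## A Lemmas for Theorem 1

We keep the notation of Section 3, and write $Z$ for $Z_1$.

**Lemma 1.** *If $\xi\in\mathbb Z^d$ is outside the real row space of $A$, then for all $c\in\mathbb Z$ and $s\in\mathbb Z^k$,*
$$
\mathbb P(\xi\cdot Z=c\mid AZ=s)\le\gamma/(2L).
$$
*For every nonzero $\xi\in\mathbb Z^d$, we have $\mathbb P(\xi\cdot Z=c)\le1/(2L)$.*

*Proof.* There is an integer vector $v\in\ker A$ with $\|v\|_1\le\gamma$ and $\xi\cdot v\ne0$. The translates of $\{z:Az=s,\ \xi\cdot z=c\}$ by $jv$, $j\in\mathbb Z$, are disjoint subsets of $\{z:Az=s\}$. Translation by $jv$ multiplies probabilities by at least $e^{-|j|\gamma/L}$. So the conditional probability is at most
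$$
\Big(\sum_{j\in\mathbb Z}e^{-|j|\gamma/L}\Big)^{-1}=\tanh\frac\gamma{2L}\le\frac\gamma{2L}.
$$
For the second claim, condition on all the coordinates of $Z$ except one with $\xi_i\ne0$. ∎

**Lemma 2.** *Let $\Phi\in L^2(Q)$ take values in a separable real Hilbert space.*

*(i) Put $\bar\Phi(u)=\mathbb E_Q[\Phi\mid\{AX\}=u]$. For every $s\in\mathbb Z^k$,*
$$
\mathbb E\,\big\|\mathbb E[\Phi(X_1)\mid\mathcal F,AZ=s]-\bar\Phi(\{AU+ts\})\big\|^2\le\frac\gamma{2L}\,\mathbb E_Q\|\Phi\|^2.
$$

*(ii) If $0\le w(Z)\le2$ and $\mathbb Ew(Z)=1$, then*
$$
\mathbb E\,\big\|\mathbb E[w(Z)\Phi(X_1)\mid\mathcal F]-\mathbb E_Q\Phi\big\|^2\le\frac1L\,\mathbb E_Q\|\Phi\|^2.
$$

*Proof.* Let $r$ be square integrable on the torus, and let $z,z'\in\mathbb Z^d$. Parseval's identity in $U$, followed by integration in $t$, gives
$$
\mathbb E\langle r(U+tz),r(U+tz')\rangle=\sum_{\xi\in\mathbb Z^d}\|\hat r(\xi)\|^2\,\mathbf 1\{\xi\cdot z=\xi\cdot z'\}. \tag{14}
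$$
Put $\phi(x)=\mathbb E_Q[\Phi\mid\{X\}=x]$, so that $\mathbb E[\Phi(X_1)\mid\mathcal F,Z]=\phi(U+tZ)$. Let $Z'$ be an independent copy of $Z$.

(i) A primitive matrix has an integer right inverse. So the integer vectors in its real row space are exactly the $A^{\mathsf T}\lambda$ with $\lambda\in\mathbb Z^k$. Conditional expectation given $\{Ax\}$ retains exactly these frequencies. Hence $r(x)=\phi(x)-\bar\Phi(\{Ax\})$ has no frequency in the row space, and its squared $L^2$ norm is at most $\mathbb E_Q\|\Phi\|^2$.

The difference in the statement equals $\mathbb E[r(U+tZ)\mid\mathcal F,AZ=s]$. By (14), its mean squared norm is
$$
\sum_\xi\|\hat r(\xi)\|^2\,\mathbb P(\xi\cdot Z=\xi\cdot Z'\mid AZ=AZ'=s).
$$
Lemma 1 gives the result.

(ii) Take $r=\phi-\mathbb E_Q\Phi$. By (14), the left side equals
$$
\sum_{\xi\ne0}\|\hat r(\xi)\|^2\,\mathbb E\big[w(Z)w(Z')\mathbf 1\{\xi\cdot Z=\xi\cdot Z'\}\big].
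$$
Bound $w(Z')$ by $2$ and apply Lemma 1 to $Z'$. ∎

## B Lemmas for Theorem 2

The first lemma plays the role of the Parseval bound on the number of large Fourier coefficients used by Goldreich and Levin (1989).

**Lemma 3.** *Let $X$ be uniform, $|f|\le1$, $\eta>0$ and $\ell=\eta^2/(64H)$. At most $2/\eta$ vectors $a\in\mathcal A_H$ satisfy $\theta_a>\eta$.*

*Proof.* Put $g_a=m_a-\bar m_a$, so that $|g_a|\le2$. We first show that, for distinct $a,a'\in\mathcal A_H$,
$$
\big|\mathbb E[g_a(a\cdot X)g_{a'}(a'\cdot X)]\big|\le32H\ell. \tag{15}
$$
Some minor $a_ia_j'-a_ja_i'$ is a nonzero integer. Dividing $a_j'e_i-a_i'e_j$ by it gives a vector $v$ with $a\cdot v=1$, $a'\cdot v=0$ and $\|v\|_1\le2H$. The densities of $X$ and $X+uv$ are at $L^1$ distance at most $4H|u|$.

Let $p$ be the density of $a\cdot X$, and put $q(y)=p(y)\,\mathbb E[g_{a'}(a'\cdot X)\mid a\cdot X=y]$. It follows that
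$$
\|p(\cdot-u)-p\|_1\le4H|u|,\qquad \|q(\cdot-u)-q\|_1\le8H|u|.
$$
Let $\bar p,\bar q$ be their Lebesgue averages on the intervals $[i\ell,(i+1)\ell)$. Then
$$
\|p-\bar p\|_1\le\frac1\ell\int_{-\ell}^\ell\|p(\cdot-u)-p\|_1\,du\le4H\ell,
$$
and likewise $\|q-\bar q\|_1\le8H\ell$.

The function $\lambda=\bar q/\bar p$, with $0/0=0$, is constant on each interval and bounded by $2$. By the definition of $\bar m_a$, we have $\int g_a\lambda p=0$. Hence
$$
\Big|\int g_aq\Big|=\Big|\int g_a\,(q-\lambda p)\Big|\le2\big(\|q-\bar q\|_1+2\|p-\bar p\|_1\big)\le32H\ell,
$$
which is (15).

Suppose that $r\ge1$ vectors have $\theta_a>\eta$, and let $\Theta>r\eta$ be the sum of these $\theta_a$. Since $\theta_a=\mathbb E[Yg_a(a\cdot X)]$, the Cauchy–Schwarz inequality and (15) give
$$
\Theta^2\le\mathbb E\Big(\sum_ag_a(a\cdot X)\Big)^2\le\Theta+r^2\eta^2/2\le\Theta+\Theta^2/2,
$$
where the sum runs over these $r$ vectors. Thus $r\eta<\Theta\le2$. ∎

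The second lemma is a standard bound for cell averages.

**Lemma 4.** *Consider $n$ independent copies of a pair $(\xi,Y)$, where $\xi$ takes at most $q$ values and $|Y|\le1$. Let $\hat m(c)$ be the mean of the outputs with $\xi=c$, or zero if there are none. For $x>0$, with probability at least $1-2e^{-x}$,*
$$
\sum_c\mathbb P(\xi=c)\big(\hat m(c)-\mathbb E[Y\mid\xi=c]\big)^2\le40(q+x)/n.
$$

*Proof.* Let $n_c$ be the count of cell $c$, and let $E_c$ be the error in that cell. Given the labels, the variables $\sqrt{n_c}\,E_c$ are independent and sub-Gaussian with variance proxy one. So $\mathbb E\exp(\sum_cn_cE_c^2/4)\le2^{q/2}$. Hence $\sum_cn_cE_c^2\le4(q+x)$, except with probability $e^{-x}$. On this event, the cells with $n_c\ge n\mathbb P(\xi=c)/2$ contribute at most $8(q+x)/n$.

By Chernoff's bound, a fixed set of cells with mass greater than $8(q+x)/n$ receives less than half its expected count with probability at most $e^{-q-x}$. There are at most $2^q$ such sets. So, except with probability $e^{-x}$, the remaining cells have total mass at most $8(q+x)/n$. Since $E_c^2\le4$, the result follows. ∎

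## C Lemma for Proposition 1 and Theorem 3

**Lemma 5.** *Let $X$ be uniform, let $a\ne0$, and let $B$ be a real matrix of rank at least two whose row space contains $a$. Consider the oracle that answers with a fresh random sign at each new value of $Bx$, and repeats its answer when $Bx$ repeats. If a procedure reliable for $a$ is run against this oracle, then with probability at least $1/3$ two of its points satisfy*
$$
a\cdot x=a\cdot x'\quad\text{and}\quad Bx\ne Bx'. \tag{16}
$$

*Proof.* For $h>0$, let $F_1$ assign independent symmetric signs to the values of $\lfloor a\cdot x/h\rfloor$. Let $F_0$ do the same for $\lfloor Bx/h\rfloor$.

The model $F_1$ is a function of $a\cdot x$, and its integral tends to zero in mean square as $h\to0$. So $\tau_a^2(F_1)\to1$ in probability.

Let $X,X'$ be conditionally independent copies given $a\cdot X$. The expectation of $T_a(F_0)$ is $\mathbb P(\lfloor BX/h\rfloor=\lfloor BX'/h\rfloor)$. This tends to $\mathbb P(BX=BX')$, which is zero because $B$ has rank at least two. So $\tau_a^2(F_0)\to0$ in probability.

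By reliability, the estimate exceeds $1/2$ with probability at least $2/3-o(1)$ under $F_1$, and at most $1/3+o(1)$ under $F_0$.

Couple the runs against $F_0$, $F_1$ and the oracle. Use the same internal randomness in all three, and the same sign $\zeta_j$ whenever query $j$ requires a fresh answer. Suppose that the oracle run has no pair satisfying (16). Among its finitely many points, equality of $a\cdot x$ is then equivalent to equality of $Bx$. For all sufficiently small $h$, both are equivalent to sharing a cell of either model, and the three runs coincide by induction.

Letting $h\to0$, the probability that some pair satisfies (16) is at least $2/3-1/3$. ∎

## References

Chor, B. and Goldreich, O. (1989). On the power of two-point based sampling. *Journal of Complexity* 5.

Constantine, P. G. (2015). *Active Subspaces*. SIAM.

Cranley, R. and Patterson, T. N. L. (1976). Randomization of number theoretic methods for multiple integration. *SIAM Journal on Numerical Analysis* 13.

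Da Veiga, S., Gamboa, F., Klein, T., Lagnoux, A. and Prieur, C. (2023). Sensitivity analysis from a single input/output sample. arXiv:2303.17832.

Dette, H. and Han, F. (2026). Efficient estimation of measures of functional dependence. arXiv:2610.25421.

Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2023). Agnostically learning multi-index models with queries. arXiv:2312.16616.

Doksum, K. and Samarov, A. (1995). Nonparametric estimation of global functionals and a measure of the explanatory power of covariates in regression. *Annals of Statistics* 23.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* 51.

Gamboa, F., Gremaud, P., Klein, T. and Lagnoux, A. (2022). Global sensitivity analysis: a novel generation of mighty estimators based on rank statistics. *Bernoulli* 28.

Gilbert, A. C., Guha, S., Indyk, P., Muthukrishnan, S. and Strauss, M. (2002). Near-optimal sparse Fourier representations via sampling. *Proceedings of STOC*.

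Gilquin, L., Arnaud, E., Prieur, C. and Janon, A. (2019). Making the best use of permutations to compute sensitivity indices with replicated orthogonal arrays. *Reliability Engineering & System Safety* 187.

Goldreich, O. and Levin, L. A. (1989). A hard-core predicate for all one-way functions. *Proceedings of STOC*.

Janon, A., Klein, T., Lagnoux, A., Nodet, M. and Prieur, C. (2014). Asymptotic normality and efficiency of two Sobol index estimators. *ESAIM: Probability and Statistics* 18.

Mara, T. A. and Joseph, O. R. (2008). Comparison of some efficient methods to evaluate the main effect of computer model factors. *Journal of Statistical Computation and Simulation* 78.

Matoušek, J., Přívětivý, A. and Škovroň, P. (2008). How many points can be reconstructed from $k$ projections? *SIAM Journal on Discrete Mathematics* 22.

McKay, M. D. (1995). *Evaluating Prediction Uncertainty*. Report NUREG/CR-6311.

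Sobol', I. M. (1993). Sensitivity estimates for nonlinear mathematical models. *Mathematical Modelling and Computational Experiments* 1.

Tissot, J.-Y. and Prieur, C. (2012). Estimating Sobol' indices combining Monte Carlo estimators and Latin hypercube sampling. Preprint.

Yuan, Y. and Lozano-Durán, A. (2025). Dimensionless learning based on information. arXiv:2504.03927.
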